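\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\numberwithin{theorem}{section}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\CC}{\mathbb C}
\newcommand{\PP}{\mathbb P}
\newcommand{\QQ}{\mathbb Q}
\newcommand{\ZZ}{\mathbb Z}
\newcommand{\Ic}{\mathcal I}
\newcommand{\Jc}{\mathcal J}
\newcommand{\Mc}{\mathcal M}

\title{\bf Quasisymmetry Models Defined by Their Cycles}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}\noindent
We determine when the prime ideal of a $\phi$-divergence quasisymmetry model on a graph is generated by cycle polynomials. For analytic $\phi$, a nonzero ideal has this property if and only if the link function is rational, or is a multiple of the logarithm of a rational function, or the graph is a cactus. This extends a theorem of Kateri, Mohammadi and Sturmfels from links of degree one to every degree, and supplies its converse. We also decide when the cycle polynomials have the correct zero set.
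\end{abstract}

\noindent
{\bf Keywords:} quasisymmetry; algebraic statistics; $\phi$-divergence; Gr\"obner bases; algebraic addition theorems; outerplanar graphs.

\section{Introduction}

Table \ref{tab} shows artificial counts for $300$ subjects, each rated twice on a scale with three levels. The table is far from symmetric, but its asymmetry obeys an exact law. The quantities $p_{ij}/p_{ji}-p_{ji}/p_{ij}$ for the cells $12$, $23$ and $31$ are $80/30$, $11/30$ and $-91/30$, so they sum to zero around the triangle. This paper asks when conditions of this kind, one for each cycle, account for all the equations of a model.

\begin{table}[h]
\centering
\begin{tabular}{cccc}
\hline
 & \multicolumn{3}{c}{\bf Second rating}\\
{\bf First rating} & 1 & 2 & 3\\
\hline
1 & 50 & 30 & 40\\
2 & 10 & 60 & 24\\
3 & 12 & 20 & 54\\
\hline
\end{tabular}
\caption{A table that is quasisymmetric for the reversed Kullback--Leibler divergence.}
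\label{tab}
\end{table}

Kateri and Papaioannou (1997) attached a quasisymmetry model to every $\phi$-divergence. The Kullback--Leibler divergence gives the model of Caussinus (1965), and its reversal gives the law above. Kateri, Mohammadi and Sturmfels (2015) introduced a family ${\rm QS}_t$, $t\in[0,1]$, of such models. Their Theorem 3.4 states that the prime ideal of ${\rm QS}_t$ on any graph is generated by one polynomial for each cycle. Most standard divergences lie outside that family, and Table \ref{tab} belongs to none of its members.

We treat all analytic divergences and all graphs. A model depends on $\phi$ through its {\em link} $g(w)=\phi'(1+w)-\phi'(1-w)$. Our main result, Theorem \ref{thm:main}, says that a nonzero ideal is generated by cycle polynomials in exactly two situations: either $g$ or some $e^{\kappa g}$ with $\kappa\neq0$ is a rational function, or no edge of the graph lies on two cycles. In the first situation we write down the generators and show that they form a universal Gr\"obner basis. The links of ${\rm QS}_t$ come from rational functions of degree one.

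That case is well understood. The ideal of ${\rm QS}_0$ is toric. The variety of ${\rm QS}_1$ is the closure of a linear space in a product of lines, whose Gr\"obner bases and Betti numbers were found by Ardila and Boocher (2016). All the varieties ${\rm QS}_t$ are multiplicity-free, so the results of Brion (2003), Conca, De Negri and Gorla (2020) and Larson (2026) apply to them. Links of higher degree give varieties that are not multiplicity-free. Here the closest results that we know concern a single cycle. Schinzel (1985) proved that the numerator of a sum of at least three nonconstant rational functions in separate variables is irreducible in characteristic zero. The cycle polynomial of the cosine function appears in work on matrix completion by Sturmfels and Uhler (2010) and Laurent, Mascarin and Telen (2026).

Section 2 defines the models and their ideals. Section 3 identifies the links that have cycle polynomials and computes the degrees of these polynomials. Section 4 treats rational links. In Section 5 we prove the converse, and hence the main theorem. Section 6 gives the corresponding classification for zero sets, where outerplanar graphs appear. Section 7 applies the results to familiar divergences.

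\section{Quasisymmetry Models}

Let $G$ be a simple graph with vertices $1,\ldots,I$ and edge set $E$. A {\em link} is an odd power series $g$ with complex coefficients that converges near $0$ and has $g'(0)\neq0$. We write $h$ for its inverse function. The quasisymmetry model with link $g$ consists of the tables
\begin{equation}\label{eq:model}
p_{ij}=s_{ij}\bigl(1+h(a_i-a_j)\bigr),\qquad s_{ij}=s_{ji},\qquad \{i,j\}\in E,
\end{equation}
with the $a_i$ near $0$. In the coordinates $w_{ij}=(p_{ij}-p_{ji})/(p_{ij}+p_{ji})$ this reads $g(w_{ij})=a_i-a_j$.

Let $\Ic_G$ be the vanishing ideal of these tables in $R_G=\CC[p_{ij},p_{ji}:\{i,j\}\in E]$. It is prime, since convergent power series form a domain. It is homogeneous for the $\ZZ^E$-grading in which $p_{ij}$ and $p_{ji}$ have degree one in their own edge. A {\em form} is an element that is homogeneous in this grading. The ideal $\Ic_G$ defines a variety $X_G\subset(\PP^1)^E$, and $w_{ij}$ is a coordinate on the factor $\{i,j\}$.

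Suppose that $\phi$ is real analytic on $(0,2)$ with $\phi''>0$. The model of Kateri and Papaioannou (1997) is given by $\phi'(p_{ij}/s_{ij})=a_i+\gamma_{ij}$, where $s_{ij}=(p_{ij}+p_{ji})/2$ and $\gamma_{ij}=\gamma_{ji}$. Eliminating $\gamma_{ij}$ gives \eqref{eq:model} with
\begin{equation}\label{eq:link}
g(w)=\phi'(1+w)-\phi'(1-w).
\end{equation}
The admissible real vectors $(a_i)$ form a convex open set. By the identity theorem, $\Ic_G$ is therefore the homogeneous ideal of the whole statistical model.

We call a link {\em rational} if either $g$, or $e^{\kappa g}$ for some $\kappa\in\CC^*$, is a rational function.

\begin{example}\label{ex:qst}
The model ${\rm QS}_t$ has the parametrization $p_{ij}=x_{ij}(1+a_i-ta_j)$ with $x_{ij}=x_{ji}$. Hence $p_{ij}+tp_{ji}=(1+t)\,x_{ij}\,(1+(1-t)a_i)$. Write $w=(p-q)/(p+q)$. For $t\neq\pm1$ the link is $\log\frac{p+tq}{q+tp}$, and for $t=1$ it is $w$. These links are rational. \hfill$\diamondsuit$
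\end{example}

On a forest the differences $a_i-a_j$ vary independently, so the ideal is zero. For a cycle $C$, the ideal $\Ic_C$ therefore has height at most one. We call its generator $P^C$ the {\em cycle polynomial}. It is either zero or an irreducible form of positive degree in every edge of $C$. We set
\[
\Jc_G=\langle\,P^C: C\text{ a cycle in }G\,\rangle\ \subseteq\ \Ic_G .
\]
A graph is a {\em cactus} if each edge lies on at most one cycle. We do not require it to be connected.

\begin{lemma}\label{lem:sub}
{\rm (a)} Each of the properties $\Jc_G=\Ic_G$ and $\sqrt{\Jc_G}=\Ic_G$ passes to subgraphs.

\noindent{\rm (b)} The variety $X_G$ is the product of the varieties of the blocks of $G$, and $\Ic_G$ is the sum of their ideals. In particular, $\Jc_G=\Ic_G$ for every cactus.
\end{lemma}

\begin{proof}
For a subgraph $H$ we have $\Ic_H=\Ic_G\cap R_H$. The retraction $R_G\to R_H$ that sets the other unknowns to zero maps $\Jc_G$ onto $\Jc_H$. Hence $\Jc_H=\Jc_G\cap R_H$, and (a) follows. The differences $a_i-a_j$ in distinct blocks vary independently, so the model is a product. This gives (b), since the blocks of a cactus are edges and cycles.
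\end{proof}

\section{Cycle Polynomials}

We call a link {\em algebraic} if $h(x)$ is algebraic over $\CC(x)$, over $\CC(e^{\kappa x})$ for some $\kappa\neq 0$, or over $\CC(\wp(x))$ for some Weierstrass function $\wp$. Rational links are algebraic. A theorem of Weierstrass, proved by Phragm\'en (1885), states that a nonconstant analytic germ $h$ has one of these three forms whenever $h(x)$, $h(y)$ and $h(x+y)$ are algebraically dependent over $\CC$.

\begin{lemma}\label{lem:aat}
If $P^C\neq0$ for some cycle $C$, then the link is algebraic.
\end{lemma}

\begin{proof}
Dehomogenizing $P^C$ gives a nonzero polynomial in $w_1,\ldots,w_n$ that vanishes on the germ $g(w_1)+\cdots+g(w_n)=0$. If $n>3$, we divide it by the largest possible power of $w_n$ and set $w_n=0$. This gives such a polynomial for $n-1$. For $n=3$ we have a relation among $h(x)$, $h(y)$ and $-h(x+y)$.
\end{proof}

For the rest of this section, $g$ is an algebraic link.

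\begin{lemma}\label{lem:curve}
The derivative $g'$ is algebraic over $\CC(w)$. Let $Y$ be the smooth projective curve with function field $\CC(w,g')$, and let $y_0\in Y$ be the point given by the germ at $w=0$. Let $Y^\circ$ be the complement of the poles of $\omega=g'\,dw$. Then the group $\Lambda$ of periods of $\omega$ on $Y^\circ$ is discrete, and
\[
f=\int_{y_0}\omega\ :\ Y^\circ\longrightarrow A=\CC/\Lambda
\]
is a finite surjective morphism of algebraic curves.
\end{lemma}

\begin{proof}
By hypothesis, $h$ is algebraic over the function field of an algebraic group $A_1=\CC/\Lambda_1$, which is $\CC$, $\CC^*$ or an elliptic curve. The field $\CC(A_1)(h)$ is closed under $d/dx$, so it contains $w=h(x)$ and $g'(w)=1/h'(x)$. Thus $g'$ is algebraic.

Let $Y_1$ be the smooth projective curve of that field. We have finite maps $\psi:Y_1\to Y$ and $f_1:Y_1\to\overline{A_1}$ with $\psi^*\omega=f_1^*dx$. Comparing poles shows that $\psi^{-1}(Y^\circ)=f_1^{-1}(A_1)$. Call this set $Y_1^\circ$. Finite maps of smooth curves are surjective on rational first homology, so $\QQ\Lambda=\QQ\Lambda_1$. Since $\Lambda$ is finitely generated, $\nu\Lambda\subseteq\Lambda_1$ for some integer $\nu\geq1$. Hence $\Lambda$ is discrete.

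Compose $f\circ\psi:Y_1^\circ\to A$ with the map $A\to A_1$, $x\mapsto\nu x$. The result is a translate of $\nu f_1$, so it is proper. Since $\psi$ is surjective, $f$ is proper. A proper holomorphic map of punctured compact Riemann surfaces extends over the punctures, and so $f$ is a finite surjective morphism.
\end{proof}

Let $\rho:Y\to\PP^1$ be the map given by $w$, and set
\[
m=\deg\rho,\qquad d=\deg f .
\]
{\em The link is rational if and only if $m=1$.} Indeed, a rational link has a rational derivative. Conversely, if $Y=\PP^1$ then $A$ is $\CC$ or $\CC^*$, and the rational function $f$ is $g$ or $e^{\kappa g}$.

Since $g'$ is even, $Y$ has the involution $\iota:(w,g')\mapsto(-w,g')$. It fixes $y_0$, and $f\circ\iota=-f$. We index coordinates by oriented edges, with the conventions $x_{ji}=-x_{ij}$ in $A$ and $y_{ji}=\iota(y_{ij})$ in $Y$. Maps are applied coordinatewise. Put
\[
L_G=\{(a_i-a_j)\in A^E: a\in A^I\},\qquad Z_G=\{y\in(Y^\circ)^E: f(y)\in L_G\}.
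\]
So $y\in Z_G$ means that the $f(y_{ij})$ sum to zero around every directed cycle. For each spanning forest $T$, the projection $L_G\to A^T$ is an isomorphism. We write $r=|T|$, and $c=|E|-r$ for the cycle rank of $G$. Finally, let $W\subset\CC$ be the cofinite set of points over which $\rho$ is unramified and $\omega$ has no zero or pole.

\begin{proposition}\label{prop:irr}
The variety $Z_G$ is irreducible of dimension $r$, and $X_G$ is the closure of $\rho(Z_G)$. A point of $W^E$ lies in $X_G$ if and only if it lifts to $Z_G$.
\end{proposition}

\begin{proof}
Fix an orientation of $G$. Let $B\subset A$ be the set of branch values of $f$, and let $U=L_G\cap(A\setminus B)^E$. The map $Z_G\to L_G$ is finite and flat, hence open, so the preimage of $U$ is dense. That preimage is a covering space of $U$. To prove irreducibility, it suffices to show that it is connected.

Choose a base point in $U$. For $e\in E$ let $\Pi_e$ be the fundamental group of $A\setminus B$, based at the coordinate $e$ of that point. Let $\Gamma$ be the image of $\pi_1(U)$ in $\prod_e\Pi_e$. Since $G$ is simple, any two edges lie in a common spanning forest. Each fiber of $x_e:L_G\to A$ is therefore a copy of $A^{r-1}$ on which all other coordinates are nonconstant. This has two consequences.

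First, $x_e:U\to A\setminus B$ is a surjective submersion with connected fibers. So $\Gamma$ maps onto $\Pi_e$, and hence $\Gamma\cap\Pi_e$ is normal in $\Pi_e$. Second, for $b\in B$, a small loop around a general point of the divisor $x_e=b$ gives a meridian of $b$ in $\Pi_e$ and the identity in the other factors. It follows that $\Gamma$ contains $\prod_e\Pi'_e$, where $\Pi'_e$ is the kernel of $\Pi_e\to\pi_1(A)$.

The group $\Pi_e$ is transitive on the fiber of $f$. The stabilizer of a point maps onto $\pi_1(Y^\circ)$, and this maps onto $\pi_1(A)=\Lambda$ by the definition of $\Lambda$. Hence $\Pi'_e$ is already transitive on the fiber. So $\Gamma$ is transitive on the product of the fibers, and $Z_G$ is irreducible.

Near $y_0$ we have $f=g\circ\rho$. Thus $\rho$ maps the germ of $Z_G$ at $(y_0,\ldots,y_0)$ onto the germ of the model. The first germ is Zariski dense in $Z_G$, so $X_G=\rho(\overline{Z_G})$, with the closure taken in $Y^E$. The last assertion holds because $Z_G$ is closed in $(Y^\circ)^E$.
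\end{proof}

In particular, all cycle polynomials of an algebraic link are nonzero. To find their degrees we need the symmetries of the link. Let $\Sigma$ be the group of automorphisms of $Y$ of the form $\sigma:(w,g')\mapsto(w,\zeta_\sigma g')$ with $\zeta_\sigma\in\CC^*$. Its order is at most $m$. For $\sigma\in\Sigma$ we have $\sigma^*\omega=\zeta_\sigma\omega$. Hence $\zeta_\sigma\Lambda=\Lambda$ and
\[
f\circ\sigma=\zeta_\sigma f+b_\sigma\qquad\text{for some }b_\sigma\in A .
\]
Since $\sigma$ commutes with $\iota$, we have $2b_\sigma=0$. The subgroup $\Sigma_n=\{\sigma:nb_\sigma=0\}$ thus equals $\Sigma$ for even $n$ and $\Sigma_3$ for odd $n$. If $C$ is an $n$-cycle, then $\Sigma_n$ acts diagonally on $Z_C$.

\begin{proposition}\label{prop:deg}
Let $C$ be an $n$-cycle, and let $w\in W^C$ be a smooth point of $X_C$. The lifts of $w$ to $Z_C$ form one orbit of $\Sigma_n$. The degree of $P^C$ in each edge is
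\begin{equation}\label{eq:delta}
\delta_n=d\,m^{n-1}/|\Sigma_n| .
\end{equation}
\end{proposition}

\begin{proof}
Direct the cycle, and let $y$ and $\tilde y$ be two lifts. They determine branches $g_e$ and $\tilde g_e$ of $f\circ\rho^{-1}$ near each $w_e$, with nonzero derivatives. The hypersurface germs $\sum g_e=0$ and $\sum\tilde g_e=0$ lie in $X_C$. Since $w$ is a smooth point, they coincide. Their normal vectors are thus proportional, so $\tilde g'_e/g'_e$ does not depend on $e$ along the germ.

This ratio is a function of the coordinate $e$ alone. Since $n\geq3$, any two coordinates vary independently on the germ. So the ratio is a constant $\zeta$. Now $g'_e$ and $\zeta g_e'$ have the same minimal polynomial over $\CC(w)$, and hence $\zeta=\zeta_\sigma$ for some $\sigma\in\Sigma$. A point over $w_e$ is determined by its branch of $g'$, so $\tilde y=\sigma(y)$. Summing $f$ around $C$ gives $nb_\sigma=0$.

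The group $\Sigma_n$ acts freely over $W$, so $Z_C\to X_C$ has degree $|\Sigma_n|$. Its composition with the projection $X_C\to(\PP^1)^{n-1}$ that forgets one edge has degree $d\,m^{n-1}$. This proves \eqref{eq:delta}.
\end{proof}

We call an $n$-cycle {\em flexible} if $|\Sigma_n|=m$, and {\em rigid} otherwise. Flexibility means that $\Sigma_n$ is transitive on each fiber of $\rho$ over $W$.

\section{Implicit Equations}

Let $g$ be a rational link, and put $w=(p-q)/(p+q)$. There are coprime binary forms $N(p,q)$ and $D(p,q)$ of equal degree with
\[
g=N/D\qquad\text{or}\qquad e^{\kappa g}=N/D .
\]
In the first case $\Lambda=0$. In the second case we choose $\kappa$ so that $N/D$ is not a proper power. The orders of its zeros and poles then have greatest common divisor one, so $\Lambda=(2\pi\sqrt{-1}/\kappa)\ZZ$. In both cases $f$ is identified with $N/D$, and the forms have degree $d$. We abbreviate $N_{ij}=N(p_{ij},p_{ji})$ and $D_{ij}=D(p_{ij},p_{ji})$. Let $\tau(G)$ be the number of spanning forests of $G$, that is, of maximal acyclic sets of edges.

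\begin{theorem}\label{thm:rational}
Let $g$ be a rational link of any degree $d$, and let $G$ be any simple graph. The prime ideal $\Ic_G$ is minimally generated by the cycle polynomials. For a directed cycle $C$ these are, in the two cases above,
\begin{equation}\label{eq:PC}
P^C=\sum_{ij\in C}N_{ij}\prod_{kl\in C\setminus\{ij\}}D_{kl}
\qquad\text{and}\qquad
P^C=\prod_{ij\in C}N_{ij}-\prod_{ij\in C}D_{ij}.
\end{equation}
They form a universal Gr\"obner basis. The ring $R_G/\Ic_G$ is Cohen--Macaulay of dimension $|E|+r$ and degree $d^{\,c}\,\tau(G)$. Its $\ZZ^E$-graded Betti numbers depend only on $G$ and $d$.
\end{theorem}

\begin{proof}
The forms in \eqref{eq:PC} are nonzero, vanish on the model, and have degree $d$ in each edge of $C$. By \eqref{eq:delta} they are the cycle polynomials.

We next compare degrees with a monomial ideal, as in Knutson and Miller (2005) and Ardila and Boocher (2016). Choose a point of $(\PP^1)^E$ at which no $P^C$ vanishes. Take linear coordinates $(x_e:z_e)$ in which this point is $(1:0)$ in each factor, and a term order with $x_e\succ z_e$. The initial monomial of $P^C$ is $\prod_{e\in C}x_e^d$. Hence ${\rm in}(\Ic_G)$ contains
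\begin{equation}\label{eq:M}
\Mc=\Bigl\langle\,\prod_{e\in C}x_e^d: C\text{ a cycle}\Bigr\rangle=\bigcap_T\,\langle x_e^d:e\notin T\rangle ,
\end{equation}
where $T$ runs over the spanning forests. The second equality holds because a monomial lies outside $\Mc$ exactly when the edges $e$ for which $x_e^d$ divides it contain no cycle. In degree $(n,\ldots,n)$, at most $d^c\tau(G)(n+1)^r$ monomials lie outside $\Mc$.

For large $n$, the dimension of $R_G/\Ic_G$ in that degree is given by the Hilbert polynomial of $X_G$ in the Segre embedding. Its coefficient of $n^r$ is the sum, over all sets $T$ of $r$ edges, of the degrees of the projections $X_G\to(\PP^1)^T$. Such a degree is zero if $T$ contains a cycle. By Proposition \ref{prop:irr}, $X_G$ is the closure of all of $Z_G$. So the degree is $d^c$ if $T$ is a spanning forest, since each edge outside $T$ has $d$ possible values. Thus
\begin{equation}\label{eq:HF}
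\dim\,(R_G/\Ic_G)_{(n,\ldots,n)}=d^c\,\tau(G)\,n^r+O(n^{r-1}).
\end{equation}
Suppose that a monomial lies in ${\rm in}(\Ic_G)$ but not in $\Mc$. It lies outside the component of \eqref{eq:M} for some $T$. Its multiples by the $z_e$, and by the $x_e$ with $e\in T$, also lie in ${\rm in}(\Ic_G)\setminus\Mc$. There are $n^r+O(n^{r-1})$ such multiples of degree $(n,\ldots,n)$. This leaves too few standard monomials for \eqref{eq:HF}. Hence ${\rm in}(\Ic_G)=\Mc$, and the $P^C$ generate $\Ic_G$. Their degrees are pairwise incomparable, so they generate minimally.

The dimension and the degree can be read from \eqref{eq:M}. The ideal $\Mc$ arises from the Stanley--Reisner ideal of a matroid complex by the flat substitution $x_e\mapsto x_e^d$. So $\Mc$ is Cohen--Macaulay, and therefore so is $\Ic_G$.

Finally, we use Conca, De Negri and Gorla (2020, Propositions 1.9 and 1.12). They prove that if a $\ZZ^E$-graded ideal has the Hilbert series of an ideal generated by monomials in the $x_e$ alone, then the two ideals have the same graded Betti numbers, and every minimal generating set of forms is a universal Gr\"obner basis. This applies to $\Ic_G$ and $\Mc$.
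\end{proof}

\begin{example}
For ${\rm QS}_t$ with $t\neq\pm1$, Example \ref{ex:qst} gives $d=1$ and
\[
P^C=\prod_{ij\in C}(p_{ij}+tp_{ji})-\prod_{ij\in C}(p_{ji}+tp_{ij}).
\]
Up to a scalar, this is the polynomial of Kateri, Mohammadi and Sturmfels (2015). Their theorem is stated over $\QQ[[t]]$, and that version follows too. The quotient by the $P^C$ has the same Hilbert function at $t=0$ as at a transcendental $t$, so it is free over $\QQ[[t]]$, and it embeds in its generic fiber.

For the triangle, the value of $P^C/(1-t)$ at Table \ref{tab} is a positive multiple of $2+11t+2t^2$. So that table lies in no ${\rm QS}_t$ with $t\in[0,1]$. \hfill$\diamondsuit$
\end{example}

\section{Missing Equations}

Until Theorem \ref{thm:main}, we assume that $g$ is algebraic and not rational, so $m\geq2$. Fix a countable algebraically closed field $k\subset\CC$ over which $Y$, $\rho$, $\iota$, $W$, the group $A$, the map $f$, the elements of $\Sigma$ and the multiplications by the $\zeta_\sigma$ are all defined. The varieties $Z_G$ and $X_G$ are then defined over $k$. We call $n$ points on our curves {\em independent} over a field $K\supseteq k$ if they generate an extension of transcendence degree $n$. When no field is named, we mean $k$. A point of $Y$ that is not defined over $k$ lies over $W$.

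For a directed path with $l$ edges and a point $w\in W^l$, we define the finite set
\[
S(w)=\{f(y_1)+\cdots+f(y_l):\ \rho(y_i)=w_i\}\ \subset\ A .
\]
Suppose that $G$ is a union of internally disjoint paths from one vertex to another. By Proposition \ref{prop:irr}, a point of $W^E$ lies in $X_G$ if and only if the sets $S$ of these paths have a common element. The next lemma lets us prescribe several elements of such a set.

\begin{lemma}\label{lem:path}
Let $n\leq l$, let $y_{n+1},\ldots,y_l\in\rho^{-1}(W)$, and let $K$ be the algebraic closure of $k(y_{n+1},\ldots,y_l)$. Let $x_1,\ldots,x_n\in A$ be independent over $K$. Then there are $y_1,\ldots,y_n\in Y$, independent over $K$ and algebraic over $K(x_1,\ldots,x_n)$, such that
\[
f(y_1)+\cdots+f(y_l)=x_n\qquad\text{and}\qquad x_1,\ldots,x_n\in S(\rho(y)).
\]
\end{lemma}

\begin{proof}
Since $m\geq2$, the curve $Y\times_{\PP^1}Y$ has a component other than the diagonal. The rational map $(y,y')\mapsto f(y')-f(y)$ is nonconstant on that component, because its derivative with respect to $w$ is the difference of two distinct branches of $g'$. For $i<n$ the point $x_i-x_n$ is not defined over $k$, so it has a preimage $(y_i,y'_i)$. Then choose $y_n$ so that $\sum_{i=1}^l f(y_i)=x_n$. Replacing $y_i$ by $y'_i$ changes this sum to $x_i$.

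The points $y_1,\ldots,y_n$ were chosen in finite fibers, so they are algebraic over $K(x_1,\ldots,x_n)$. Conversely, the $x_i$ are algebraic over $K(y_1,\ldots,y_n)$. Hence $y_1,\ldots,y_n$ are independent over $K$.
\end{proof}

\begin{proposition}\label{prop:theta}
Let $n\geq2$, and let $G$ consist of $n+1$ internally disjoint paths with the same two ends, each of length at least $n$. Then there is a point of $W^E\setminus X_G$ whose restriction to every proper subgraph $H$ lies in $X_H$. In particular, $\sqrt{\Jc_G}\neq\Ic_G$.
\end{proposition}

\begin{proof}
Call the paths $Q_0,\ldots,Q_n$. Choose independent points $x_0,\ldots,x_n\in A$, and let $K_i$ be the algebraic closure of $k(x_j:j\neq i)$. Apply Lemma \ref{lem:path} to $Q_i$ and the points $x_j$ with $j\neq i$, using points defined over $k$ on the remaining edges. We obtain values on $Q_i$ whose set $S_i$ contains these $x_j$ and lies in $A(K_i)$. Together the values form a point $w\in W^E$.

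A subgraph that omits an edge of $Q_i$ has all its cycles in the other paths. The sets of those paths share the element $x_i$, so the restriction of $w$ lifts.

A common element of $S_0,\ldots,S_n$ would be defined over $K_0\cap\cdots\cap K_n=k$. But each element of $S_0$ is the sum of $n$ independent points and a point of $A(k)$, so none is defined over $k$. Hence $w\notin X_G$.
\end{proof}

We say that two cycles are {\em adjacent} if their intersection is a single edge with its two ends.

\begin{proposition}\label{prop:chord}
Let $G$ be the union of two adjacent cycles $C_1$ and $C_2$. Then $\Jc_G\neq\Ic_G$. If both cycles are rigid, then $\sqrt{\Jc_G}\neq\Ic_G$.
\end{proposition}

\begin{proof}
Write $C_i=e\cup Q_i$, where the path $Q_i$ has length $l_i\geq2$. Direct $e$, $Q_1$ and $Q_2$ away from the same vertex. The only other cycle of $G$ is $C_3=Q_1\cup Q_2$.

\medskip\noindent
{\bf Case 1.} Both $C_1$ and $C_2$ are rigid. One of the groups $\Sigma_{l_1+1}$ and $\Sigma_{l_2+1}$ contains the other. Call it $\Sigma'$. Choose $\eta_1\in Y$, $z\in A$ and $l_1+l_2-4$ further points of $Y$, all independent. Since $|\Sigma'|<m$, there is a point $\eta_2\notin\Sigma'\eta_1$ with $\rho(\eta_2)=\rho(\eta_1)$. Let $w_e$ be this common image.

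Apply Lemma \ref{lem:path} to $Q_i$ with $n=2$, $x_1=z$ and $x_2=f(\eta_i)$, using $l_i-2$ of the further points. This defines $w\in W^E$. Its restriction to $C_i$ has a lift to $Z_{C_i}$ with coordinate $\eta_i$ on $e$. Its restriction to $C_3$ lifts as well, because the sets $S$ of both paths contain $z$. So all three cycle polynomials vanish at $w$.

The $l_i$ values on $Q_i$ are independent, and $\dim X_{C_i}=l_i$. So the restriction of $w$ to $C_i$ lies in no proper subvariety of $X_{C_i}$ defined over $k$, and it is a smooth point. Suppose that $w$ lifts to $y\in Z_G$. Proposition \ref{prop:deg} gives $y_e\in\Sigma'\eta_1$ and $y_e\in\Sigma'\eta_2$. This is impossible, so $w\notin X_G$.

\medskip\noindent
{\bf Case 2.} One of the cycles, say $C_1$, is flexible. We use a Sylvester form, as in classical elimination theory (Jouanolou, 1997). Let $p,q$ be the unknowns of the edge $e$. Write $F_i=P^{C_i}=\alpha_ip+\beta_iq$ for $i=1,2$, with forms $\alpha_i$ and $\beta_i$ of equal degree. Put $\Delta=\alpha_1\beta_2-\alpha_2\beta_1$. Then
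\begin{equation}\label{eq:sylv}
p\,\Delta=\beta_2F_1-\beta_1F_2 .
\end{equation}
The prime ideal $\Ic_G$ does not contain $p$, so it contains $\Delta$.

Suppose that $\Delta\in\Jc_G$. In an edge of $Q_1$, the form $\Delta$ has degree $\delta_{l_1+1}=d\,m^{l_1-1}$. The form $P^{C_3}$ has the larger degree $\delta_{l_1+l_2}\geq d\,m^{l_1+l_2-2}$. Hence $\Delta=\gamma_1F_1+\gamma_2F_2$, with forms $\gamma_i$ of the appropriate degrees. Now \eqref{eq:sylv} gives
\[
(\beta_2-p\gamma_1)F_1=(\beta_1+p\gamma_2)F_2 .
\]
Since $F_1$ and $F_2$ are coprime, $F_1$ divides $\beta_1+p\gamma_2$. That form has smaller degree in $e$ than $F_1$, so it is zero. Then $p$ divides $\beta_1$, and hence $F_1$. This contradicts the irreducibility of $F_1$.
\end{proof}

We can now prove the main theorem, which covers all links.

\begin{theorem}\label{thm:main}
Let $g$ be a link and let $G$ be a simple graph with $\Ic_G\neq0$. The prime ideal $\Ic_G$ is generated by cycle polynomials if and only if $g$ is rational or $G$ is a cactus.
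\end{theorem}

\begin{proof}
The two conditions are sufficient by Theorem \ref{thm:rational} and Lemma \ref{lem:sub}(b). Conversely, let $\Jc_G=\Ic_G\neq0$. Then $g$ is algebraic by Lemma \ref{lem:aat}. Suppose that $g$ is not rational and $G$ is not a cactus. Then $G$ has a subgraph $H$ that consists of three internally disjoint paths with the same ends. Since $G$ is simple, at most one of them is a single edge. If none is, apply Proposition \ref{prop:theta} with $n=2$. If one is, apply Proposition \ref{prop:chord}. In both cases $\Jc_H\neq\Ic_H$, contrary to Lemma \ref{lem:sub}(a).
\end{proof}

When an algebraic link is not rational, no class of subgraphs of bounded cycle rank can take the place of the cycles. The {\em support} of a form is the set of edges in which it has positive degree.

\begin{corollary}
Let $g$ be algebraic and not rational, let $n\geq2$, and let $I\geq n^2+1$. Every set of forms that generates $\Ic_{K_I}$ up to radical contains a form whose support has cycle rank $n$.
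\end{corollary}

\begin{proof}
The complete graph $K_I$ contains the graph $G$ of Proposition \ref{prop:theta} with all paths of length $n$. Represent the point found there by a table, with zeros outside $G$. This table is not in the zero set of $\Ic_{K_I}$, so one of the given forms is nonzero on it. The support of that form lies in $G$ and is not a proper subgraph. So it is $G$, which has cycle rank $n$.
\end{proof}

\section{Zero Sets}

We now ask only that the cycle polynomials have the same complex zeros as $\Ic_G$. Throughout this section, $g$ is algebraic and not rational. One further obstruction is needed. It is modeled on the pseudo-linear quadruples of Menger (1928), which are metric spaces on four points that do not embed in a line although all their triples do.

\begin{lemma}\label{lem:K4}
We have $\sqrt{\Jc_{K_4}}\neq\Ic_{K_4}$.
\end{lemma}

\begin{proof}
If triangles are rigid, this follows from Proposition \ref{prop:chord} and Lemma \ref{lem:sub}(a). So assume that $|\Sigma|=m$ and that all $b_\sigma$ vanish. The values of $f$ on a fiber of $\rho$ over $W$ are then the multiples of any one of them by the $m$-th roots of unity. Fix such a root $\zeta\neq1$ and independent points $u,v\in A$. Put
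\[
x_{14}=u,\quad x_{24}=u+v,\quad x_{34}=v,\quad x_{12}=-v,\quad x_{23}=u,\quad x_{13}=\zeta u-v .
\]
Choose $y$ with $f(y)=x$, and let $w=\rho(y)\in W^E$. The first five values sum to zero around each cycle that avoids the edge $13$. For the four cycles through that edge we have
\[
x_{13}=x_{12}+\zeta x_{23}=\zeta x_{14}+x_{43}=x_{12}+\zeta x_{24}+\zeta x_{43}=x_{14}+x_{42}+\zeta x_{23}.
\]
So $w$ lifts on every cycle, and all cycle polynomials vanish at $w$.

A lift to $Z_{K_4}$ would give $m$-th roots of unity $\zeta_{ij}$ with $(\zeta_{ij}x_{ij})\in L_{K_4}$. Since $u$ and $v$ are independent, we may compare their coefficients in the resulting relations. The triangles $124$ and $234$ give $\zeta_{12}=\zeta_{14}=\zeta_{24}=\zeta_{23}=\zeta_{34}$. The triangle $123$ gives $\zeta_{13}=\zeta_{12}$ and $\zeta\zeta_{13}=\zeta_{23}$. Hence $\zeta=1$, a contradiction.
\end{proof}

A graph is {\em outerplanar} if it has a plane drawing with all vertices on the outer face. Equivalently, it contains no subdivision of $K_4$ or $K_{2,3}$ (Chartrand and Harary, 1967).

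\begin{theorem}\label{thm:set}
Let $g$ be algebraic and not rational. Then $\sqrt{\Jc_G}=\Ic_G$ if and only if $G$ is outerplanar and no two rigid cycles of $G$ are adjacent.
\end{theorem}

\begin{proof}
A proper subdivision of $K_4$ contains a subdivision of $K_{2,3}$. So a graph that is not outerplanar contains $K_4$ or a graph as in Proposition \ref{prop:theta} with $n=2$. The conditions are therefore necessary, by Lemmas \ref{lem:sub}(a) and \ref{lem:K4} and Propositions \ref{prop:theta} and \ref{prop:chord}.

Assume now that they hold. We first show that the cycle polynomials cut out $X_G$ in $(\PP^1)^E$. By Lemma \ref{lem:sub}(b), we may take $G$ to be a polygon dissected by noncrossing diagonals. Its bounded faces are the nodes of a tree, in which two faces are joined if they share a diagonal.

At most one face is rigid. Otherwise, take a shortest path $F_0,\ldots,F_s$ in the tree between two rigid faces. By hypothesis $s\geq2$, and the intermediate faces are flexible. As both kinds of cycles occur, the rigid cycles are the odd ones. The boundary of $F_1\cup\cdots\cup F_s$ is then an odd cycle adjacent to $F_0$, contrary to hypothesis.

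We use induction on the number of faces. The case of one face is trivial. Otherwise the tree has at least two leaves, so it has a flexible leaf $C$, say of length $n$. Write $G=G'\cup C$, where the dissected polygon $G'$ meets $C$ in one edge $e$. By induction, the zero set of the cycle polynomials lies in the fiber product $X_{G'}\times_{\PP^1}X_C$ over the coordinate $e$. We must show that this fiber product lies in $X_G$.

Both factors are irreducible varieties that dominate $\PP^1$, so they are flat over it. The two projections of the fiber product are therefore open, and its points in $W^E$ are dense. Such a point has lifts $y'\in Z_{G'}$ and $y''\in Z_C$. Since $C$ is flexible, we can move $y''$ by $\Sigma_n$ so that $y''_e=y'_e$. The cycle space of $G$ is generated by $C$ and the cycles of $G'$. So the two lifts combine to a point of $Z_G$, and the induction is complete.

Finally, let $p$ be an affine zero of $\Jc_G$, and let $H$ consist of the edges with $(p_{ij},p_{ji})\neq(0,0)$. The graph $H$ also satisfies the conditions, so $p$ defines a point of $X_H$. A form in $\Ic_G$ either lies in $\Ic_H$ or has positive degree in an edge outside $H$. In both cases it vanishes at $p$.
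\end{proof}

We have $|\Sigma|=m$ if and only if some power of $g'$ is rational. Indeed, if $|\Sigma|=m$ then $(g')^m$ lies in the fixed field $\CC(w)$. Conversely, if a power of $g'$ is rational, then all its conjugates are constant multiples of $g'$. So Theorem \ref{thm:set} has the three outcomes in Table \ref{tab:classes}.

\begin{table}[h]
\centering
\begin{tabular}{ll}
\hline
{\bf Algebraic link, not rational} & {\bf Graphs with $\sqrt{\Jc_G}=\Ic_G$}\\
\hline
a power of $g'$ is rational, all $b_\sigma=0$ & outerplanar\\
a power of $g'$ is rational, some $b_\sigma\neq0$ & outerplanar, no two odd cycles adjacent\\
no power of $g'$ is rational & cacti\\
\hline
\end{tabular}
\caption{The graphs on which the cycle polynomials have the correct zero set.}
\label{tab:classes}
\end{table}

\begin{example}
The link $g=w/\sqrt{1-w^2}$ has $m=2$ and $A=\CC$. This group has no torsion, so we are in the first row. The link $g=\arcsin w$ has $m=2$ and $A=\CC/2\pi\ZZ$. The nontrivial element of $\Sigma$ acts by $x\mapsto\pi-x$, so we are in the second row. The third row occurs in Corollary \ref{cor:power}. \hfill$\diamondsuit$
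\end{example}

\section{Divergence Measures}

The power divergences of Cressie and Read (1984) have $\phi'(u)=(u^\lambda-1)/\lambda$ for real $\lambda\neq0$, and $\phi'(u)=\log u$ for $\lambda=0$. The values $\lambda=0$ and $\lambda=1$ give ${\rm QS}_0$ and ${\rm QS}_1$. So this family joins the same two models as ${\rm QS}_t$ does, but its equations depend on the arithmetic of $\lambda$.

\begin{corollary}\label{cor:power}
Consider the quasisymmetry model of the power divergence with exponent $\lambda$.
\begin{itemize}
\item[{\rm (a)}] If $\lambda\in\ZZ$, then the cycle polynomials generate $\Ic_G$ for every $G$.
\item[{\rm (b)}] If $\lambda\in\QQ\setminus\ZZ$, then they generate $\Ic_G$ for cacti. For every other graph, their zero set is strictly larger than that of $\Ic_G$.
\item[{\rm (c)}] If $\lambda\notin\QQ$, then all cycle polynomials are zero.
\end{itemize}
\end{corollary}

\begin{proof}
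For $\lambda\in\ZZ$ the link \eqref{eq:link} is rational, and Theorem \ref{thm:rational} applies. In general $g'=(1+w)^{\lambda-1}+(1-w)^{\lambda-1}$. Continuation around $w=-1$ multiplies the first summand by $e^{2\pi\sqrt{-1}\lambda}$ and fixes the second. For $\lambda\notin\ZZ$ the new branch is not a constant multiple of $g'$, so no power of $g'$ is rational. For $\lambda\in\QQ\setminus\ZZ$ the function $h$ is algebraic, and (b) follows from Lemma \ref{lem:sub}(b) and Theorem \ref{thm:set}. For $\lambda\notin\QQ$ the function $g'$ has infinitely many branches, and (c) follows from Lemmas \ref{lem:aat} and \ref{lem:curve}.
\end{proof}

\begin{example}
The reversed Kullback--Leibler divergence of Table \ref{tab} has $\lambda=-1$. The Jensen--Shannon divergence has $\phi'(u)=\log\frac{2u}{1+u}$, up to a scalar. Their links are
\[
\frac{p^2-q^2}{2pq}\qquad\text{and}\qquad\log\frac{p\,(p+3q)}{q\,(q+3p)} .
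\]
Both are rational with $d=2$. For $4\times4$ tables, each ideal is minimally generated by four sextics and three octics, and it has degree $2^3\cdot16=128$.

The Hellinger divergence has $\lambda=-1/2$. Here $Y$ is the conic $\alpha^2+\beta^2=2$, where $\alpha=\sqrt{1+w}$ and $\beta=\sqrt{1-w}$, and $f=2/\beta-2/\alpha$. So $m=d=4$ and $|\Sigma_n|=2$. By \eqref{eq:delta}, the polynomial of the $n$-cycle has degree $4^n/2$ in each edge. For $4\times4$ tables, the seven cycle polynomials have common zeros outside the variety of the model. \hfill$\diamondsuit$
\end{example}

\begin{remark}
For an algebraic link, the hypothesis $\Ic_G\neq0$ of Theorem \ref{thm:main} says only that $G$ has a cycle. Other links can have equations too. If $h(x)=x+\sinh x$, then $h$ and $h'$ are algebraically independent, so the link is not algebraic. Yet the skew-symmetric matrix $(w_{ij})$ has rank at most four, so a Pfaffian gives a nonzero element of $\Ic_{K_6}$. We have not classified the links whose ideal is zero on every graph.
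\end{remark}

\section*{References}
\begingroup\small
\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}

Ardila, F. and Boocher, A. (2016). The closure of a linear space in a product of lines. {\em J. Algebraic Combin.} 43, 199--235.

Brion, M. (2003). Multiplicity-free subvarieties of flag varieties. {\em Contemp. Math.} 331, 13--23.

Caussinus, H. (1965). Contribution \`a l'analyse statistique des tableaux de corr\'elation. {\em Ann. Fac. Sci. Univ. Toulouse} 29, 77--183.

Chartrand, G. and Harary, F. (1967). Planar permutation graphs. {\em Ann. Inst. H. Poincar\'e B} 3, 433--438.

Conca, A., De Negri, E. and Gorla, E. (2020). Universal Gr\"obner bases and Cartwright--Sturmfels ideals. {\em Int. Math. Res. Not.} 2020, 1979--1991. Numbering as in arXiv:1608.08942.

Cressie, N. and Read, T. R. C. (1984). Multinomial goodness-of-fit tests. {\em J. Roy. Statist. Soc. B} 46, 440--464.

Jouanolou, J.-P. (1997). Formes d'inertie et r\'esultant: un formulaire. {\em Adv. Math.} 126, 119--250.

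Kateri, M., Mohammadi, F. and Sturmfels, B. (2015). A family of quasisymmetry models. {\em J. Algebraic Statistics} 6, 1--16. arXiv:1403.0547.

Kateri, M. and Papaioannou, T. (1997). Asymmetry models for contingency tables. {\em J. Amer. Statist. Assoc.} 92, 1124--1131.

Knutson, A. and Miller, E. (2005). Gr\"obner geometry of Schubert polynomials. {\em Ann. of Math.} 161, 1245--1318.

Larson, M. (2026). F-rationality of multiplicity-free subvarieties. arXiv:2608.16999.

Laurent, M., Mascarin, F. M. and Telen, S. (2026). The algebraic boundary of graph elliptopes. arXiv:2605.02484.

Menger, K. (1928). Untersuchungen \"uber allgemeine Metrik. {\em Math. Ann.} 100, 75--163.

Phragm\'en, E. (1885). Sur un th\'eor\`eme concernant les fonctions elliptiques. {\em Acta Math.} 7, 33--42. English translation: arXiv:1212.6121.

Schinzel, A. (1985). Reducibility of polynomials in several variables. II. {\em Pacific J. Math.} 118, 531--563.

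Sturmfels, B. and Uhler, C. (2010). Multivariate Gaussians, semidefinite matrix completion, and convex algebraic geometry. {\em Ann. Inst. Statist. Math.} 62, 603--638.

\endgroup
\end{document}
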